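# The Price of the Maximum: Minimax Limits of Imitating Multiple Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning from several suboptimal oracles aims to match the state-wise maximum of their values. Existing guarantees for this benchmark depend on the error of approximate value functions, or critics. With one oracle, Monte-Carlo rollouts remove that error. We determine what it costs with more than one. For $K$ oracles, horizon $T$, many actions $A$, critics accurate to $\beta$, and a superpolynomial but subexponential number $N$ of episodes, the minimax loss is

$$\Big(2-\frac2K+o(1)\Big)\frac{\beta T}{\log_A N}$$

until it saturates at a constant. The lower bound holds even when the policy class contains the max-aggregation policy and an optimal policy. Thus two oracles are exponentially harder to learn from than one. If the learner may roll out each oracle $m$ times from a state, the loss is $T\min\{\beta,m^{-1/2}\}$ up to logarithmic factors. Finally, we show that the maximum can be learned directly, without modeling any individual oracle. If a critic class contains the maximum, then $K$ rollouts per state give the optimal exponent $N^{-1/(2K)}$, while with $K-1$ rollouts the problem remains exponentially hard.

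## 1 Introduction

Reinforcement learning (RL) can need exponentially many episodes to discover good behavior. Imitation learning (IL) avoids this search by using an oracle policy during training. In the interactive version, the learner acts for a while and then lets the oracle finish the episode. The observed return is an unbiased estimate of the oracle's value. Consequently, polynomially many episodes suffice to match the oracle whenever the policy class contains its one-step improvement [2]. No value function has to be learned.

Cheng, Kolobov and Agarwal [1] extended this approach to several oracles. They proposed the state-wise maximum $f^{\max}$ of the oracles' values as the benchmark, and designed the algorithm MAMBA to compete with it. They also identified an obstacle: rollouts do not give an unbiased estimate of a maximum. MAMBA therefore fits one critic per oracle, and its guarantee contains a bias term, which a lookahead parameter $\lambda$ trades against variance. Later work reduces critic error by active sampling [3, 4], or assumes that every oracle's value can be regressed to arbitrary accuracy [5].

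These results leave two questions open. (a) Is the bias a weakness of particular algorithms, or an unavoidable cost of combining oracles? (b) What access or representation suffices to remove it? Our contributions are as follows.

1. We determine the minimax cost of critic error, including its leading constant when there are many actions (Theorem 1). The cost vanishes for one oracle. For two or more, it is amplified by the horizon and decays only as $1/\log N$. Lookahead of depth $\log_A N$ is an optimal remedy. To our knowledge, this is the first information-theoretic separation between one oracle and two.

2. We determine, up to logarithms, what a limited number of resets can achieve (Theorem 2). Without critics, a small constant loss at polynomial cost requires $\widetilde\Theta(T^2)$ rollouts per oracle from a single state.

3. We give an estimator of $f^{\max}$ that uses one rollout per oracle and assumes nothing about the individual values. Both its number of rollouts and its convergence exponent are optimal (Theorem 3).

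## 2 Background: Interactive Imitation with Inexact Critics

**Markov decision processes (MDPs).** We consider an unknown MDP with horizon $T$, $A$ actions and initial distribution $d_0$. Time is part of the state. Rewards are nonnegative, may be random, and sum to at most $1$ along every trajectory. We write $V^\pi$ for the value of a policy and $f(d)=\mathbb E_{s\sim d}[f(s)]$.

**The max-aggregated baseline.** There are $K$ black-box oracle policies with values $V^1,\dots,V^K$. Define

$$f^{\max}(s)=\max_k V^k(s),\qquad Q^{\max}(s,a)=\mathbb E[r+f^{\max}(s')\mid s,a].$$

A *max-aggregation policy* $\pi^{\max}$ is greedy for $Q^{\max}$.

**Definition 1** ([1]). The baseline $f^{\max}$ is *improvable* with respect to $\pi$ if $\mathbb E_{a\sim\pi|s}[Q^{\max}(s,a)]\ge f^{\max}(s)$ for all $s$.

This condition holds for $\pi^{\max}$, and it implies $V^\pi\ge f^{\max}$ [1]. Throughout, the learner is given a finite class $\Pi$ containing some such policy $\pi^\star$. It is also given critics satisfying

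$$\|\widehat V^k-V^k\|_\infty\le\beta\quad\text{for all }k,$$

where $\beta\in(0,1/2]$ is known. The choice $\beta=1/2$ amounts to having no critics. The learner is free to fit further critics from its data.

**Interaction.** A *visit* is an occurrence of a state in a sampled trajectory. The learner *continues* from a visit by choosing an action or calling an oracle. It then observes the action, the reward and the next state. We consider three access models.

- *No resets:* each visit is continued once. This includes the roll-in/roll-out protocol of [1], and also allows arbitrary switching between the learner and the oracles.
- *$b$-way branching:* each visit may be continued at most $b$ times. The case $b=1$ is the previous model.
- *$m$-fold resets:* from each visit, each action and each oracle may be used at most $m$ times.

Every draw from $d_0$ and every reset starts a new trajectory. The budget is $N$ trajectories. Our algorithms never use the oracles' actions.

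**The minimax gap.** The learner outputs a stand-alone policy $\widehat\pi$, which cannot reset or call an oracle. It may be randomized, history dependent, and outside $\Pi$. Its *gap* is

$$f^{\max}(d_0)-\mathbb E[V^{\widehat\pi}(d_0)].$$

Let $G(N)$ be the infimum over learners of the supremum of the gap over instances with $|\Pi|\le A^T$. Our upper bounds hold for every finite $\Pi$, so we display their dependence on $|\Pi|$. The letter $c$ denotes a positive universal constant.

## 3 The Price of the Maximum

**A basic ambiguity.** Consider two populations of states. In the first, $(V^1,V^2)$ equals $(v,v-2\beta)$ or $(v-2\beta,v)$ with equal probability. In the second, it always equals $(v-\beta,v-\beta)$. The same critics are valid for both. If returns are binary, a single rollout of either oracle also has the same law in both. Yet their maxima differ by $\beta$.

This alone does not make policy learning hard. The learner sees true returns and can experiment over many steps. Our main theorem says exactly how much these experiments help.

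**Theorem 1.** *Let $K\ge2$, $A\ge2K+2$ and $\kappa=2-2/K$. For an integer $1\le L<T$, put $B=\lceil T/L\rceil-1$. With no resets,*

$$\Big(1-\frac{N+1}{(A-2K)^L}\Big)\min\Big\{\kappa\beta B,\frac18\Big\}\;\le\;G(N)\;\le\;\kappa\beta B+(B+1)\sqrt{\frac{2A^L\ln|\Pi|}{N}}.$$

*The lower bound holds even if $\Pi$ contains a max-aggregation policy that is also optimal. The upper bound holds for all $A$ and all $K\ge1$.*

**Corollary 1.** *In the setting of Theorem 1, consider any sequence of parameters with $\log(AT/\beta)=o(\log N)$, $\log N=o(T)$ and $\beta T/\log_A N\le1/16$. Then*

$$(1-o(1))\frac{\kappa\beta T}{\log_{A-2K}N}\le G(N)\le(1+o(1))\frac{\kappa\beta T}{\log_A N}.$$

The two sides agree as $A/K\to\infty$.

For $K=1$ we have $\kappa=0$, and $L=1$ gives the familiar gap $T\sqrt{2A\ln|\Pi|/N}$ without any critic. For $K=2$, $A=6$ and $\beta=1/8$, taking $L=T-1$ shows that $G(N)\ge1/16$ whenever $N<2^{T-2}$. More generally, a gap $\varepsilon\in[\beta,1/20]$ requires $2^{\Omega(\beta T/\varepsilon)}$ episodes.

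In the hard instances every oracle has return $f^{\max}(d_0)-\delta$ for some $\delta\le\kappa\beta$. So when $T\gg\log N$, the learner can end up far below even the worst oracle.

### 3.1 Max-aggregation with Logarithmic Lookahead

The upper bound uses the online learning reduction of [1], with blocks of length $L$ in place of geometric weights. Split time into $B+1$ blocks, starting at $0,L,\dots,BL$.

A *probe* uses oracle rollouts from a state $s$ to produce a number $Y$ between zero and the largest possible remaining return. It has *width* $w$ if $\mathbb E[Y\mid s]-f^{\max}(s)$ lies in a fixed interval of length $w$ for all $s$.

**Algorithm 1.** Start with the uniform distribution $q_1$ on $\Pi$. In rounds $n=1,\dots,N'$:

1. Let $\mu_n$ draw a fresh policy from $q_n$ at the start of each block and follow it through that block.
2. Choose a block uniformly. Roll in with $\mu_n$ and play uniformly random actions inside the block.
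3. Probe the resulting state, taking $Y=0$ at time $T$. Let $Z\in[0,1]$ be the block's reward plus $Y$.
4. Set $\widehat\ell_n(\pi)=(1-Z)\prod_{t\in\text{block}}A\,\pi(a_t|s_t)$ and $q_{n+1}(\pi)\propto q_n(\pi)e^{-\alpha\widehat\ell_n(\pi)}$.

Return $\mu_n$ for a uniformly random $n$.

**Lemma 1.** *With a probe of width $w$ and $\alpha=\sqrt{2\ln|\Pi|/(N'A^L)}$, Algorithm 1 has gap at most $Bw+(B+1)\sqrt{2A^L\ln|\Pi|/N'}$.*

To obtain the optimal constant, we use the critics only to randomize the choice of oracle.

**Lemma 2.** *At state $s$, let $p_k=(\widehat V^k(s)-z)_+/(2\beta)$, with $z$ chosen so that $\sum_kp_k=1$. One rollout of an oracle drawn from $p$ is a probe of width $\kappa\beta$.*

### 3.2 Hiding the Maximum

All our lower bounds come from one construction. Its input is a pair of distributions over value offsets that look alike but have different maxima.

**Definition 2.** A *cloak* with parameters $0\le\eta<\delta\le\sigma\le1/4$ is a pair of laws $(\nu_{\rm g},\nu_{\rm b})$ on $[-\sigma,0]^K$ such that

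$$\mathbb E_{\nu_{\rm g}}[\max_k\xi_k]\ge-\eta,\qquad \max_k\xi_k=-\delta\quad\nu_{\rm b}\text{-almost surely}.$$

Its *leak* depends on the access model.

- Under $b$-way branching, it has leak $0$ if the two laws have the same moments of total degree at most $b$.
- Under $m$-fold resets, draw $\xi$ and record $2m$ independent $\mathrm{Bernoulli}(v+\xi_k)$ variables for each $k$. The cloak has leak $\gamma$ if, for every $v\in[5/8,7/8]$, the two laws $P,Q$ of this array have affinity $\sum_x\sqrt{P(x)Q(x)}\ge1-\gamma$.

**Proposition 1.** *Let $A\ge2K+2$, and take a cloak with leak $\gamma$ and $\sigma\le2\beta$. If positive integers $B,L$ satisfy $BL<T$, $B\delta\le1/8$ and $L\eta<\delta$, then*

$$G(N)\ge B\delta\Big(1-\frac{N+1}{(A-2K)^L}-\sqrt{2(N+1)L\gamma}\Big)-(BL+1)\eta.$$

*In the hard instances, $\Pi$ contains a max-aggregation policy that is optimal. If $\eta=0$, then $f^{\max}$ also belongs to a known class of size at most $A^T$.*

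The MDP, given in Appendix A, is a chain of $B$ combination locks of length $L$. The first mistake in each lock lowers the attainable return by $\delta$. The cloak conceals this loss until the lock ends, so the learner must guess all $L$ actions together.

The construction also separates one-step from two-step improvement of a single oracle $\pi^{\rm e}$. Call a policy *two-step greedy* if it is greedy with respect to the baseline $\max_aQ^{\pi^{\rm e}}(\cdot,a)$.

**Corollary 2.** *Let $A=6$ and $T\ge5$. Suppose there is one oracle, its value is known exactly, and $\Pi$ is only assumed to contain a two-step greedy policy. With no resets and $N<2^{\lfloor(T-1)/4\rfloor-1}$, the minimax gap to the oracle's return is at least $1/32$.*

## 4 Learning the Maximum with Resets

In this section $K\ge2$ and $\Lambda=\lceil2\log_2(N+1)\rceil+14$. The lower bounds assume $A\ge2K+2$ and $\Lambda<T$. Some restriction on $N$ is necessary, since exponentially many episodes suffice to solve the full RL problem over $\Pi$.

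### 4.1 Trade-off between Resets and Bias

Given resets, one can estimate every oracle's value separately at each state. One might hope to do much better by pooling information across states or growing deep rollout trees. This gains at most logarithmic factors.

**Theorem 2.** *With $m$-fold resets and $N\ge mK$,*

$$c\min\Big\{1,\frac{T}{\Lambda^4}\min\{\beta,m^{-1/2}\}\Big\}\le G(N)\le T\min\Big\{2\beta,\sqrt{\frac{\ln K}{2m}}\Big\}+T\sqrt{\frac{2A\ln|\Pi|}{\lfloor N/(mK)\rfloor}}.$$

Thus a small gap $\varepsilon$ at polynomial cost requires either critic error $\widetilde O(\varepsilon/T)$ or $\widetilde\Omega(T^2/\varepsilon^2)$ rollouts per oracle from a state. Up to logarithms, either one suffices.

Ordinary moment matching is not enough for this lower bound. A policy in $\Pi$ must remain improving at every state, so fluctuations in the maximum are paid for at every step, while each lock costs the learner only once. We hide the loss in rare downward fluctuations of one oracle. A second oracle acts as a floor and keeps those fluctuations out of the maximum.

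### 4.2 A Single Critic for the Maximum

Now suppose there are no individual critics. Instead, the learner has a finite class $\mathcal F$ of $[0,1]$-valued functions containing $f^{\max}$. The functions $V^k$, and the identity of the best oracle, may be arbitrarily complicated.

Let $Y_1,\dots,Y_K$ be independent returns of the oracles from $s$. Although we cannot estimate the maximum without bias, we can estimate the polynomial whose largest root it is:

$$\mathbb E\Big[\prod_k(z-Y_k)\,\Big|\,s\Big]=\prod_k\big(z-V^k(s)\big).\tag{1}$$

To single out that root, we compare candidates in pairs. Define

$$H(f,g)=\operatorname{sgn}\big(f(s)-g(s)\big)\prod_k\big(\max\{f(s),g(s)\}-Y_k\big)+\big(g(s)-f(s)\big)_+^K .$$

**Lemma 3.** *Let $\widehat H$ be the average of $H$ over $n$ independent samples with $s\sim d$, and let $\widehat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\widehat H(f,g)$. Then*

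$$\mathbb E\,\mathbb E_{s\sim d}\big|\widehat f(s)-f^{\max}(s)\big|^K\le6\sqrt{\ln(2|\mathcal F|)/n}.$$

Let $G_{\mathcal F}(N)$ be the minimax gap in this setting, over instances with $|\Pi|,|\mathcal F|\le A^T$.

**Theorem 3.**

*(a) If $N\ge KT$, an algorithm that uses only $1$-fold resets and $K$-way branching has gap at most*

$$8T\left(\frac{A^2\ln(2|\Pi||\mathcal F|)}{\lfloor N/(KT)\rfloor}\right)^{1/(2K)}.$$

*(b) With $1$-fold resets, $G_{\mathcal F}(N)\ge c\min\{1,\ \frac{T}{K^2\Lambda}(N\Lambda)^{-1/(2K)}\}$.*

*(c) With $(K-1)$-way branching, $G_{\mathcal F}(N)\ge c\min\{1,\ \frac{T}{K^2\Lambda}\}$.*

For fixed $K$, the $K$-th rollout therefore changes the cost of a small constant gap from exponential to polynomial in $T$.

## 5 Discussion

**Role of the assumptions.** The lower bounds concern stand-alone policies under the assumption $\pi^{\max}\in\Pi$ considered in [1]. A different assumption removes the amplification. Suppose $\Pi$ contains an improving policy for each $V^k$ separately. Draw $k$ at the initial state as in Lemma 2, and append it to the state. This gives a single-oracle problem with class $\Pi^K$, so Lemma 1 yields gap at most $\kappa\beta+T\sqrt{2AK\ln|\Pi|/N}$. The ability to represent each oracle's improvement can thus be worth exponentially more than the ability to represent their combination.

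**Limitations.** Our results are statistical, and our algorithms enumerate $\Pi$ and $\mathcal F$. We do not determine the exact constant in Corollary 1 for small $A$, or the exact logarithmic factors in Theorem 2. The bounds in Theorem 3 match in the exponent of $N$, but not in every other parameter.

**Summary.** The bias in multi-oracle IL is inherent. Without resets, logarithmic lookahead achieves the best possible reduction of it. With resets, it can be removed by about $T^2/\varepsilon^2$ rollouts per oracle from each probed state, or by one rollout per oracle and a class that represents the maximum.

# Appendix

## A MDP Construction for Section 3

Fix the data of Proposition 1, a number $\eta'$ with $\eta<\eta'\le\delta/L$, and a large finite set $U$ of labels.

**Actions.** There are $2K$ *exits* $(k,e)\in[K]\times\{0,1\}$. The remaining $A-2K$ actions are *letters*.

**Hidden parameters.** An instance is specified by words $\theta_1,\dots,\theta_B$ of $L$ letters each, and by three tables indexed by $u\in U$. These contain a key $e(u)\in\{0,1\}$ and vectors $\xi^{\rm g}(u)$ and $\xi^{\rm b}(u)$. Under our prior, words and keys are uniform, $\xi^{\rm g}(u)\sim\nu_{\rm g}$ and $\xi^{\rm b}(u)\sim\nu_{\rm b}$, all independently. Call the tables *valid* if

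$$\frac1{|U|}\sum_u\max_k\xi_k^{\rm g}(u)\ge-\eta'.\tag{2}$$

By the law of large numbers, this has probability $1-o(1)$ as $|U|\to\infty$.

**States.** Lock $i$ occupies times $(i-1)L,\dots,iL-1$. A state at time $t\le BL$ is a tuple $(t,j,x,u)$. Here $0\le j\le\lfloor t/L\rfloor$ counts failed locks, $x$ lists the letters played in the current lock, and $u$ is a label. Initially $j=0$, $x$ is empty and $u$ is uniform.

A state in lock $i$ is *good* if $x$ is a prefix of $\theta_i$, and *bad* otherwise. Set $\xi(s)=\xi^{\rm g}(u)$ at good states and $\xi(s)=\xi^{\rm b}(u)$ at bad ones. Define

$$v(t,j)=\tfrac34-j\delta+t\eta'\in[\tfrac58,\tfrac78].$$

**Transitions and rewards.** At times $t<BL$, actions behave as follows.

- A letter is appended to $x$, and a new uniform label is drawn. If this completes lock $i$, then $j$ increases by one unless the completed word is $\theta_i$, and $x$ is emptied.
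- Exit $(k,e)$ ends the episode. Its reward is $\mathrm{Bernoulli}(v(t,j)+\xi_k(s))$ if $e=e(u)$, and zero otherwise.

At time $BL$, every action ends the episode with reward $\mathrm{Bernoulli}(v(BL,j))$. Ending an episode means entering a zero-reward absorbing state.

**Oracles, critics and policies.** Oracle $k$ plays $(k,e(u))$. Hence $V^k(s)=v(t,j)+\xi_k(s)$ for $t<BL$. The critics equal $v(t,j)-\sigma/2$ at these states and are exact elsewhere. They have error at most $\sigma/2\le\beta$ and do not depend on the hidden parameters.

The class $\Pi$ consists of all fixed sequences of $BL$ letters. Let $\pi_\theta$ be the one that spells $\theta_1,\dots,\theta_B$.

## B Additional Notes on Related Work

The benchmark, the notion of improvability and the multi-step performance difference identity are due to [1]. Liu et al. [3, 4] improve how critics are sampled and used. Hussing et al. [5] compete with approximate max-following, assuming arbitrarily accurate regression and oracles that remain callable at deployment. Viano et al. [6] study value realizability for a single expert. None of these gives a minimax lower bound for the cost of inexact critics with several oracles.

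Amplification of value error by greedy policies is classical [7], and lookahead is known to reduce it [8]. Du et al. [9] prove exponential lower bounds under misspecified values. Our lower bounds must additionally withstand unbiased rollouts of the very policies that define the benchmark. Combination locks with undecodable labels appear in [10, 11, 12].

Algorithm 1 combines exponential weights [13] with blockwise importance sampling, which is also used in [12]. Selecting with one estimate and evaluating with another follows [14]. The weights in Lemma 2 are the sparsemax map [15].

Moment matching is a standard lower-bound method [16, 17], and polynomial approximations of the maximum are used for bandit value estimation in [18]. Our parity cloak follows dual constructions for threshold degree [19]. Products of residuals are used for planning in TensorPlan [20], and losses based on several observations are studied in [21]. Lemma 3 adds a pairwise test that identifies the largest root for an arbitrary finite class. Theorem 3(a) combines it with forward training [22].

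## C Proofs

### C.1 Proof of Lemma 1

Write $f=f^{\max}$ and $y(s)=\mathbb E[Y\mid s]$. For a state $s$ at the start of a block, let $J^h(s,\pi)$ be the expectation, under $\pi$, of the block's reward plus $h$ at the state that follows the block.

Applying Definition 1 at each step of the block gives $J^f(s,\pi^\star)\ge f(s)$. Let $d_{n,i}$ be the law of the state at time $iL$ under $\mu_n$. Telescoping over blocks,

$$f(d_0)-V^{\mu_n}(d_0)=\sum_{i=0}^B\mathbb E\big[f(s)-J^f(s,\pi)\big]\le\sum_{i=0}^B\mathbb E\big[J^f(s,\pi^\star)-J^f(s,\pi)\big],$$

where $s\sim d_{n,i}$ and $\pi\sim q_n$ independently.

Replacing $f$ by $y$ changes each summand on the right by at most $w$, because the change is a difference of two averages of $y-f$. The last summand does not change, since $y=f=0$ at time $T$. Importance sampling gives

$$\mathbb E[\widehat\ell_n(\pi)\mid\text{past}]=1-\frac1{B+1}\sum_{i=0}^B\mathbb E_{s\sim d_{n,i}}J^y(s,\pi).$$

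The gap is therefore at most

$$Bw+\frac{B+1}{N'}\,\mathbb E\sum_n\big(\langle q_n,\widehat\ell_n\rangle-\widehat\ell_n(\pi^\star)\big).$$

For nonnegative losses, exponential weights bounds this sum by $\ln|\Pi|/\alpha+\frac\alpha2\sum_n\langle q_n,\widehat\ell_n^{\,2}\rangle$. Each importance weight has mean $1$ and is at most $A^L$, so $\mathbb E[\widehat\ell_n(\pi)^2\mid\text{past}]\le A^L$. Substituting $\alpha$ proves the claim. ∎

### C.2 Proof of Lemma 2

Suppress $s$. The probe has mean $y=\sum_kp_kV^k\le f^{\max}$. For every $j$,

$$V^j-y=\sum_{k\ne j}p_k(V^j-V^k)\le\widehat V^j-\sum_kp_k\widehat V^k+2\beta(1-p_j).$$

The definition of $p$ gives $\widehat V^j-2\beta p_j\le z$ and $\sum_kp_k\widehat V^k=z+2\beta\|p\|_2^2$. Hence $V^j-y\le2\beta(1-\|p\|_2^2)\le2\beta(1-1/K)$. ∎

### C.3 Proof of Proposition 1

**Step 1: valid instances satisfy the assumptions.** We compare values of $Q^{\max}$ at times $t<BL$.

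At a good state, every exit has value at most $v(t,j)$. By (2), the correct letter has value at least $v(t+1,j)-\eta'=v(t,j)$. A wrong letter has value at most $v(t+1,j)-\delta\le v(t,j)$.

At a bad state, every exit has value at most $v(t,j)-\delta$. All letters have the same value. It equals $v(t+1,j)-\delta$ inside a lock, and is at least $v(t+1,j+1)-\eta'$ at the end of a lock. Both are at least $v(t,j)-\delta$.

Thus $\pi_\theta$ is a max-aggregation policy. Since the best exit has value $f^{\max}(s)$, Definition 1 holds. The policy earns $v(BL,j)$ from a good state and $v(BL,j+1)$ from a bad one, and no policy earns more.

If $\eta=0$, then $f^{\max}(s)=v(t,j)-\delta\,\mathbf 1\{s\text{ is bad}\}$ at all non-absorbing states. This function is determined by $\theta$, so it lies in a known class of size at most $A^T$.

**Step 2: removing the tables.** Draw an instance from the prior, run the learner, and then run its output for one test episode. There are at most $(N+1)T$ labeled visits. Their labels are distinct with probability $1-o(1)$ as $|U|\to\infty$.

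Up to an $o(1)$ error, we may therefore use an *ideal experiment* in which every visit receives its own independent key and vector $\xi$. These stay fixed if the learner returns to that visit.

**Step 3: a lock is rarely opened.** Let $E_i$ be the event that one of the $N+1$ trajectories completes lock $i$ with the word $\theta_i$.

Define a *null experiment* in which all visits in lock $i$ draw $\xi$ from $\nu_{\rm b}$, and completing lock $i$ always increases $j$. Its transcript is independent of $\theta_i$ and contains at most $N+1$ complete words for that lock. Hence $E_i$ has null probability at most $(N+1)/(A-2K)^L$.

Now fix $\theta$. Stop the ideal and null experiments when the action completing $\theta_i$ is chosen, before its outcome is observed. The stopped experiments differ only in the law of $\xi$ at good visits in lock $i$. There are at most $(N+1)L$ such visits.

Under $b$-way branching, condition on the keys and on the learner's randomness. The probability of a stopped transcript is a product of common factors and one factor for each visit. That factor is the expectation of a product of at most $b$ terms of the form $v+\xi_k$ or $1-v-\xi_k$. Since moments of degree at most $b$ agree, the two stopped transcripts have the same law.

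Under $m$-fold resets, the rewarding exit for $k$ is used at most $2m$ times at a visit: $m$ times directly and $m$ times through oracle $k$. Draw the whole array of Definition 2 when the visit is created, and add it to the transcript. Along every path, the two conditional laws then differ at no more than $(N+1)L$ steps, each with affinity at least $1-\gamma$. Backward induction over the transcript shows that the total affinity $a$ is at least $(1-\gamma)^{(N+1)L}$. The total variation distance is at most $\sqrt{1-a^2}\le\sqrt{2(N+1)L\gamma}$.

Averaging over $\theta$, in both models the ideal experiment satisfies

$$\Pr(E_i)\le p:=\frac{N+1}{(A-2K)^L}+\sqrt{2(N+1)L\gamma}.$$

**Step 4: the value of the output.** Let $X_i$ indicate that the test episode completes lock $i$ correctly. Then $\mathbb EX_i\le p$. If the episode reaches time $BL$, its conditional mean reward is

$$\tfrac34+BL\eta'-\delta\sum_i(1-X_i).\tag{3}$$

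If it exits earlier, it must guess a fresh uniform key. Its conditional mean reward is then at most $7/16$, whereas (3) is always at least $5/8$. So the expected return is at most $\frac34+BL\eta'-B\delta(1-p)$.

Initial states are good, so the prior mean of $f^{\max}(d_0)$ is at least $\frac34-\eta$. Gaps lie in $[-1,1]$, so discarding invalid tables changes the mean gap by $o(1)$. Hence some valid instance has gap at least

$$B\delta(1-p)-\eta-BL\eta'-o(1).$$

Let $|U|\to\infty$ and then $\eta'\downarrow\eta$. ∎

### C.4 Proofs of Theorem 1 and Its Corollaries

**Theorem 1.** Lemmas 1 and 2, with $N'=N$, give the upper bound.

For the lower bound, put $\delta=\min\{\kappa\beta,1/(8B)\}$ and $\sigma=2\delta/\kappa$. Since $\kappa\ge1$, we have $\sigma\le\min\{2\beta,1/4\}$. Under $\nu_{\rm g}$, one uniformly chosen coordinate is $0$ and the others are $-\sigma$. Under $\nu_{\rm b}$, every coordinate is $-\delta$. Each coordinate has mean $-\sigma(1-1/K)=-\delta$ under both laws. This is a cloak with $\eta=0$ and leak $0$ for $b=1$. Since $B=\lfloor(T-1)/L\rfloor$, Proposition 1 applies. ∎

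**Corollary 1.** For the upper bound take $L=\lfloor\log_A(N(\beta/(AT))^{10})\rfloor=(1-o(1))\log_AN$. Using $\ln|\Pi|\le T\ln A$, the square-root term is $o(\beta)$, and hence negligible.

For the lower bound take $L=\lceil\log_{A-2K}((N+1)T)\rceil=(1+o(1))\log_{A-2K}N$. Then $L=o(T)$, the prefactor is at least $1-1/T$, and $\kappa\beta B\le2\beta T/\log_AN\le1/8$. ∎

**Corollary 2.** Use the cloak above with $K=2$, $\delta=1/32$, $B=4$, $L=\lfloor(T-1)/4\rfloor$ and $\eta'<\delta$. Let $\pi^{\rm e}$ choose uniformly between the two oracles. Calls to it can be simulated by calls to them, so the minimax gap to $f^{\max}(d_0)$ is at least $1/16$.

For $t<BL$, its value is $v(t,j)-\delta$ at both good and bad states. This function is known, and $V^{\pi^{\rm e}}(d_0)=f^{\max}(d_0)-1/32$.

It remains to check that $\pi_\theta$ is two-step greedy. Let $h=\max_aQ^{\pi^{\rm e}}(\cdot,a)$. The best exit has value $f^{\max}$, and every letter has $Q^{\pi^{\rm e}}$-value at most $f^{\max}+\eta'$. So $f^{\max}\le h\le f^{\max}+\eta'$.

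Now evaluate actions against $h$. At a good state, the correct letter has value at least $v(t,j)+\eta'$, wrong letters at most $v(t,j)-\delta+2\eta'$, and exits at most $v(t,j)$. At a bad state, all letters tie and beat the exits. ∎

### C.5 Two Auxiliary Facts

Write $[x]$ for the point mass at $x$.

**Lemma 4.** *Let $d\ge1$ be an integer, $\sigma>0$, $0<\rho\le1/2$ and $\delta=\rho\sigma/(4d^2)$. There are probability measures $R,R'$ on $[-\sigma,-\delta]$ such that $(1-\rho)[0]+\rho R$ and $(1-\rho)[-\delta]+\rho R'$ have the same moments up to degree $d$.*

*Proof.* Let $q$ be a polynomial of degree at most $d$. Let $M$ and $M'$ be the maxima of $|q|$ on $[-\sigma,-\delta]$ and $[-\sigma,0]$, respectively. The Markov brothers' inequality states that $|q'|\le2d^2M'/\sigma$ on $[-\sigma,0]$. Thus $M'\le M+\rho M'/2$, so $M'\le2M$ and

$$|q(0)-q(-\delta)|\le\rho M'/2\le\rho M.$$

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\tau$ on $[-\sigma,-\delta]$ with total variation norm at most $\rho$ such that $\int q\,d\tau=q(0)-q(-\delta)$ for all such $q$.

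Taking $q=1$ shows that its positive and negative parts $\tau_\pm$ have equal mass, at most $\rho/2$. The measures $(1-\rho)([0]+\tau_-)$ and $(1-\rho)([-\delta]+\tau_+)$ therefore have equal moments up to degree $d$ and mass at most $1$. Add the missing mass to both at $-\sigma$. ∎

**Lemma 5.** *Assume $A\ge2K+2$ and $\Lambda<T$. Suppose a cloak has $\sigma\le2\beta$, $\delta\le1/8$, $\eta\le\delta/(8\Lambda)$ and leak $\gamma\le1/(128(N+1)\Lambda)$. Then*

$$G(N)\ge\frac14\min\Big\{\frac{(T-1)\delta}{\Lambda},\frac18\Big\}.$$

*If $\eta=0$, the same bound holds for $G_{\mathcal F}(N)$.*

*Proof.* Apply Proposition 1 with $L=\Lambda$ and $B=\lfloor\min\{(T-1)/\Lambda,1/(8\delta)\}\rfloor\ge1$. Each term subtracted inside the parentheses is at most $1/8$, and $(BL+1)\eta\le B\delta/4$. The gap is thus at least $B\delta/2$. Finally, $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

### C.6 Proof of Theorem 2

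**Upper bound.** Roll out each oracle $m$ times and let $Y$ be the largest sample mean. Jensen's inequality and the sub-Gaussian maximal inequality give

$$0\le\mathbb E[Y\mid s]-f^{\max}(s)\le\sqrt{\ln K/(2m)}.$$

Apply Lemma 1 with $L=1$ and $N'=\lfloor N/(mK)\rfloor$, using the narrower of this probe and the probe of Lemma 2.

**Lower bound.** Apply Lemma 4 with

$$d=\Lambda,\qquad\rho=\frac1{8\Lambda},\qquad\sigma=\min\Big\{\beta,\frac1{4\sqrt m}\Big\},\qquad\text{so that }\delta=\frac{\sigma}{32\Lambda^3}.$$

Let $\xi_1$ have the first resulting law under $\nu_{\rm g}$ and the second under $\nu_{\rm b}$. Under both, set $\xi_k=-\delta$ for $k\ge2$. The maximum always equals $-\delta$ under $\nu_{\rm b}$, and has mean $-\rho\delta$ under $\nu_{\rm g}$. So this is a cloak with $\eta=\delta/(8\Lambda)$.

Only the $2m$ coins $Z_i$ of oracle $1$ differ in law, and they are independent of the other coins. Relative to independent $\mathrm{Bernoulli}(v)$ coins, their likelihood ratio given $\xi_1$ is

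$$\prod_{i=1}^{2m}(1+\xi_1\zeta_i),\qquad\zeta_i=\frac{Z_i-v}{v(1-v)}.$$

Under the reference law, the $\zeta_i$ are independent with mean zero and variance at most $64/7<10$. Products over distinct index sets are therefore orthogonal.

Expand the product and average over $\xi_1$. Terms of degree at most $\Lambda$ agree under the two laws. The squared $L^2$ distance between the averaged likelihood ratios is thus at most

$$\sum_{j>\Lambda}\binom{2m}{j}(10\sigma^2)^j\le\sum_{j>\Lambda}\Big(\frac{20\mathrm e\,m\sigma^2}{j}\Big)^j\le\sum_{j>\Lambda}4^{-j}\le4^{-\Lambda}.$$

Here we used $m\sigma^2\le1/16$ and $\Lambda\ge14$. By Cauchy–Schwarz, the total variation distance is at most $2^{-\Lambda}$. One minus the affinity is at most the total variation distance, so the cloak has leak $2^{-\Lambda}$.

Since $128(N+1)\le2^{\Lambda/2}$ and $\Lambda\le2^{\Lambda/2}$, Lemma 5 applies and gives the claim. ∎

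### C.7 Proof of Lemma 3

Write $f^*=f^{\max}$. The polynomial in (1) vanishes at $z=f^*(s)$. For $z\ge f^*(s)$, it is at least $(z-f^*(s))^K$.

Consider $H(f^*,g)$. Where $g\le f^*$, its conditional mean is zero. Where $g>f^*$, its conditional mean is $(g-f^*)^K-\prod_k(g-V^k)\le0$.

Now consider $H(f,f^*)$. Where $f>f^*$, its conditional mean is $\prod_k(f-V^k)\ge(f-f^*)^K$. Where $f\le f^*$, it is $(f^*-f)^K$. Hence, for all $f,g\in\mathcal F$,

$$\mathbb EH(f^*,g)\le0,\qquad\mathbb EH(f,f^*)\ge\mathbb E_{s\sim d}|f-f^*|^K.$$

Let $D=\max_{f,g}|\widehat H(f,g)-\mathbb EH(f,g)|$. By the definition of $\widehat f$,

$$\mathbb E_{s\sim d}|\widehat f-f^*|^K\le\max_g\widehat H(\widehat f,g)+D\le\max_g\widehat H(f^*,g)+D\le2D.$$

Since $H\in[-1,2]$, the sub-Gaussian maximal inequality gives $\mathbb ED\le3\sqrt{\ln(2|\mathcal F|^2)/(2n)}\le3\sqrt{\ln(2|\mathcal F|)/n}$. ∎

### C.8 Proof of Theorem 3

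**Part (a).** Put $n=\lfloor N/(KT)\rfloor$ and $x=A\sqrt{\ln(2|\Pi||\mathcal F|)/n}$. We may assume $x\le1$, since the gap is at most $1$.

Choose $\widehat\pi_0,\dots,\widehat\pi_{T-1}\in\Pi$ in order. At stage $t$, collect $n$ samples as follows. Roll in with the policies already chosen, take a uniform action $a$ at the resulting state $s$, and observe $r$ and $s'$. Then roll out each oracle once from $s'$, with all returns zero at time $T$. Each sample costs at most $K$ trajectories.

Fit $\widehat f$ on the states $s'$ by Lemma 3. Let $\widehat\pi_t$ maximize the sample average of $A\pi(a|s)(r+\widehat f(s'))$ over $\pi\in\Pi$.

Condition on the earlier stages. The variables $A\pi(a|s)(r+f(s'))$ lie in $[0,2A]$. The largest deviation of their sample averages over $\Pi\times\mathcal F$ thus has expectation at most $\sqrt2\,x$.

Under any policy at step $t$, the law of $s'$ has density at most $A$ with respect to its law under uniform actions. By Jensen's inequality and Lemma 3,

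$$\mathbb E\max_{\pi\in\Pi}\mathbb E_\pi\big|\widehat f(s')-f^{\max}(s')\big|\le(6x)^{1/K}.$$

Comparing $\widehat\pi_t$ with $\pi^\star$ and using Definition 1, we obtain

$$\mathbb E\big[f^{\max}(s)-\mathbb E_{a\sim\widehat\pi_t|s}Q^{\max}(s,a)\big]\le2\sqrt2\,x+2(6x)^{1/K}\le8x^{1/K}.$$

The final policy uses $\widehat\pi_t$ at time $t$, so its state at that time has exactly the roll-in law. The left-hand sides therefore sum to the gap.

**Part (c).** Let $\sigma\le1/4$. Apply Lemma 4 with $d=K-1$ and $\rho=1/2$, so that $\delta=\sigma/(8(K-1)^2)$. Draw $z\in\{0,1\}^K$ uniformly among vectors with an odd number of ones. Given $z$, draw the coordinates of $\xi$ independently:

- Under $\nu_{\rm g}$, let $\xi_k=0$ if $z_k=1$, and $\xi_k\sim R$ otherwise.
- Under $\nu_{\rm b}$, let $\xi_k=-\delta$ if $z_k=1$, and $\xi_k\sim R'$ otherwise.

Because $z\ne0$, the maximum equals $0$ under $\nu_{\rm g}$ and $-\delta$ under $\nu_{\rm b}$. Thus $\eta=0$.

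Any $K-1$ bits of $z$ are independent and uniform. Hence any $K-1$ coordinates of $\xi$ are independent, with the corresponding law from Lemma 4. All moments of total degree at most $K-1$ therefore agree, and the leak under $(K-1)$-way branching is zero. Apply Lemma 5 with $\sigma=1/4$ and $\beta=1/2$.

**Part (b).** Use the same cloak with a smaller $\sigma$. For $m=1$, the array has $2K$ coins and $4^K$ outcomes. Every outcome has probability at least $8^{-2K}$ under both laws.

Given $\xi$, the probability of an outcome expands into $4^K$ monomials with coefficients of magnitude at most $1$. Monomials of degree below $K$ have equal expectations under the two laws. Every other monomial has constant sign and magnitude at most $\sigma^K$. Hence $|P(x)-Q(x)|\le(4\sigma)^K$ for every outcome $x$, and

$$1-\sum_x\sqrt{P(x)Q(x)}\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}\le4^K\,8^{2K}(4\sigma)^{2K}=(64\sigma)^{2K}.$$

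Take $\sigma=\frac1{64}\big(128(N+1)\Lambda\big)^{-1/(2K)}$ and apply Lemma 5. ∎
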